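# Identifying Time Series from Their Signature Norms via Neumann Series Congruences

Claude

*Autonomous unpublished manuscript*

## Abstract

The signature kernel of two piecewise linear paths solves a Goursat problem whose coefficient is constant on the tiles of a grid. Tamayo-Rios, Schell and Alaifari [1] compute it by passing Neumann series from tile to tile until the last corner is reached. We ask how much of the grid can be recovered from the terms of the Neumann series at that one corner. For generic time series in any dimension $d\ge2$, we prove that these terms determine every tile value, up to a half-turn or transposition of the grid. For the kernel of a series with itself, the terms are the squared norms of the signature levels, which are known to determine the length of a reduced path. We prove that they determine a generic piecewise linear path completely, up to isometry and time reversal, among reduced piecewise linear paths with any number of segments in any dimension. The result extends to time-augmented and Gaussian-lifted series. A generic shape with $r$ degrees of freedom is identified by $r+1$ kernel evaluations. The proof works modulo a prime $p$, where the Neumann terms of order $p^e+1$ split into one summand per tile.

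## 1 Introduction

Many methods for sequential data represent a time series $\boldsymbol x$ by the iterated integrals $S_n(\boldsymbol x)\in(\mathbb R^d)^{\otimes n}$ of its linear interpolant. These tensors, the levels of the *signature*, determine the path up to tree-like equivalence [2]. Since level $n$ has $d^n$ entries, one often works with the *signature kernel* $\sum_n\langle S_n(\boldsymbol x),S_n(\boldsymbol y)\rangle$ instead [3, 4].

The solver of [1] shows concretely what this kernel depends on. Its input is a grid of tiles, each carrying the inner product $\rho_{kl}$ of an increment of $\boldsymbol x$ with an increment of $\boldsymbol y$. Its output is the value of the Goursat solution at the far corner. Running it on rescaled data gives a power series in the scale, whose coefficients are the numbers $\langle S_n(\boldsymbol x),S_n(\boldsymbol y)\rangle$.

Much can be lost on the way to the corner. On the first tile the solution is a Bessel function [1, Lemma 2.4], and at the end of a whole row it is the same function of the row sum. This suggests an inverse problem: *once there are two rows and two columns, does the Neumann series at the corner determine the tiles?* For $\boldsymbol x=\boldsymbol y$, this asks whether the norms $\|S_1(\boldsymbol x)\|,\|S_2(\boldsymbol x)\|,\dots$ determine the shape of $\boldsymbol x$.

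The answer is yes for generic data, though not for all data. We prove the following.

1. **Recovery of the tiles.** For generic pairs of series, the corner series determines the matrix $\rho$ up to the symmetries of the Goursat problem (Theorem 2.4).
2. **Recovery of a path from one number per level.** The signature norms determine a generic series up to isometry and reversal. Its dimension and number of points need not be known (Theorem 2.5).
3. **Recovery from finitely many evaluations.** One more kernel evaluation than the number of shape parameters suffices (Corollary 3.2).

Section 2 states the theorems and the steps that lead to them. Section 3 gives consequences and counterexamples. All proofs are in Appendix A.

### 1.1 Related Work

Király and Oberhauser [3] introduced the signature kernel, and Salvi et al. [4] found its Goursat equation. Tilewise power series solvers were developed independently in [1] and [5]. Cass, Lyons and Xu [6] use the dependence on scale to construct weighted kernels. These works concern the forward problem.

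Hambly and Lyons [2] recover the length of a sufficiently smooth path from the asymptotics of its signature norms. For recent work on length recovery see Medwed [7] and Schell [8]. The latter proves that $n\|S_n\|/\|S_{n-1}\|$ tends to the reduced length for every nontrivial signature of bounded variation.

Results that recover the path itself use the entries of the signature tensors. They include the inversion methods of [8, 9, 10] and the algebraic identifiability results of [11, 12]. Descriptions of a path up to rotation use large families of invariants [13, 14]. We know of no earlier result that recovers a path from the norms alone.

Several of our tools are borrowed. The order-statistics representation is used in [2]. Reduction modulo primes is a standard way to study diagonals of rational functions [15], and Lucas-type congruences were used to prove independence results in [16]. Lemma A.1 is Moore's determinant argument [17]. The dimension count in Corollary 3.2 follows Sontag [18].

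## 2 Recovering the Tiles from the Neumann Series

### 2.1 The Corner Series

Let $\boldsymbol x$ and $\boldsymbol y$ be time series in $\mathbb R^d$ with increments $u_1,\dots,u_{m_1}$ and $v_1,\dots,v_{m_2}$. Their *tile matrix* is $\rho=(\langle u_k,v_l\rangle)_{k,l}$. We write $[m]=\{1,\dots,m\}$.

Given any real $m_1\times m_2$ matrix $\rho$, divide $[0,1]^2$ into $m_1\times m_2$ equal tiles, and let $\varrho$ equal $m_1m_2\rho_{kl}$ on tile $(k,l)$. The Volterra operator
$$(\boldsymbol Tf)(s,t)=\int_0^s\!\!\int_0^t\varrho f$$
has spectral radius zero [1, Lemma 2.3]. So the Neumann series for $K=1+z\boldsymbol TK$ converges for every $z$.

**Definition 2.1 (Corner Series).** The *corner series* of $\rho$ is
$$K_\rho(z)=\sum_{n\ge0}z^n(\boldsymbol T^n1)(1,1)=:\sum_{n\ge0}a_n(\rho)\frac{z^n}{n!^2}.$$

If $\rho$ is the tile matrix of $\boldsymbol x$ and $\boldsymbol y$, then $a_n(\rho)=n!^2\langle S_n(\boldsymbol x),S_n(\boldsymbol y)\rangle$ for the Euclidean tensor inner product. Thus $K_\rho(z)$ is the signature kernel of $z\boldsymbol x$ and $\boldsymbol y$.

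**Lemma 2.2.** *Write $I_{(1)}\le\dots\le I_{(n)}$ for the sorted entries of a tuple $I$. Then*
$$a_n(\rho)=\sum_{I\in[m_1]^n}\ \sum_{J\in[m_2]^n}\ \prod_{\nu=1}^n\rho_{I_{(\nu)}J_{(\nu)}}.\tag{1}$$

Hence $a_n$ is a polynomial with integer coefficients and makes sense over any commutative ring. It is unchanged by appending zero rows or columns, by transposition, and by the *half-turn* $\rho^\circ_{kl}=\rho_{m_1+1-k,\,m_2+1-l}$. The half-turn corresponds to reversing both series.

**Example 2.3 (Small Grids).** If $\rho$ has rank one, the sorting in (1) has no effect, so $a_n=a_1^n$. Only the sum $a_1$ of the entries is then visible. This covers a single row, a single column, and $d=1$.

For a $2\times2$ matrix, (1) reads
$$a_n=\sum_{i,j=0}^n\binom ni\binom nj\rho_{11}^{\min(i,j)}\rho_{22}^{\,n-\max(i,j)}\rho_{12}^{(i-j)_+}\rho_{21}^{(j-i)_+}.$$
In particular,
$$a_2=a_1^2+2\det\rho,\qquad a_3=a_1^3+3(a_1+\operatorname{tr}\rho)\det\rho.\tag{2}$$

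### 2.2 The Identifiability Theorems

A statement holds for *generic* series if it holds outside the zero set of a nonzero integer polynomial in the free coordinates of the increments. Such series form a dense open set of full measure.

**Theorem 2.4.** *Let $d,m_1,m_2\ge2$, and let $\rho$ be the tile matrix of a generic pair of series in $\mathbb R^d$. If a real $m_1\times m_2$ matrix $\tilde\rho$ satisfies $K_{\tilde\rho}=K_\rho$, then $\tilde\rho$ is $\rho$ or $\rho^\circ$ or, when $m_1=m_2$, the transpose of one of these.*

No rank condition is imposed on $\tilde\rho$.

Call a series *reduced* if its increments are nonzero and no two consecutive increments are linearly dependent. Deleting zero increments and merging consecutive collinear ones reduces any series without changing its signature. Two series are *congruent* if they have equally many points and $|\boldsymbol x_i-\boldsymbol x_j|=|\tilde{\boldsymbol x}_i-\tilde{\boldsymbol x}_j|$ for all $i,j$. A series is *time-augmented* if every increment has first coordinate $1$.

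**Theorem 2.5.** *Let $d,m\ge2$. Let $\boldsymbol x$ be a generic series, or a generic time-augmented series, with $m$ increments in $\mathbb R^d$. Let $\tilde{\boldsymbol x}$ be a reduced series with any number of points in any Euclidean space. If*
$$\|S_n(\tilde{\boldsymbol x})\|=\|S_n(\boldsymbol x)\|\qquad\text{for all }n\ge1,$$
*then $\tilde{\boldsymbol x}$ is congruent to $\boldsymbol x$ or to its time reversal.*

The time-augmented case with $d=2$ covers uniformly sampled scalar signals.

### 2.3 Separating the Tiles Modulo a Prime

For a position $(k,l)$, define the quadratic form
$$H_{kl}(\rho)=\sum_{(i,j):\ (i-k)(j-l)<0}(\rho_{il}\rho_{kj}-\rho_{ij}\rho_{kl}).$$
It is the sum of the $2\times2$ minors that have $(k,l)$ on their antidiagonal. The sum is empty exactly at the two *end* positions $(1,1)$ and $(m_1,m_2)$. We call all other positions *inner*. Let $D(\rho)$ be the sum of all $2\times2$ minors of $\rho$.

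**Proposition 2.6.** *We have $a_2=a_1^2+2D$. For every prime $p$ and every $q=p^e$ with $e\ge1$,*
$$a_{q+1}(\rho)-a_1(\rho)^{q+1}\equiv\sum_{k,l}\rho_{kl}^{\,q-1}H_{kl}(\rho)\pmod p\tag{3}$$
*as polynomials in the entries of $\rho$.*

As $e$ varies, the right side of (3) behaves like a sequence of moments, with an atom of weight $H_{kl}/\rho_{kl}$ at $\rho_{kl}$. These moments determine the $\mathbb F_p$-span of the atoms. The poles of the weights then single out the atoms themselves.

To make this precise, we treat the free coordinates of the increments as indeterminates $X$. There are three models, each with $d,m_1,m_2\ge2$ and $\rho_{kl}=\langle u_k,v_l\rangle$:

- **(P)** All coordinates of all $u_k$ and $v_l$ are free.
- **(S)** We have $m_1=m_2=m$ and $v_k=u_k$, and all coordinates of the $u_k$ are free.
- **(A)** As in (S), except that each $u_k$ has first coordinate $1$.

Fix a prime $p\equiv3\pmod4$ with $p>2m_1m_2$. Let $\mathcal P=\mathbb F_p[X]$, let $\mathcal F$ be its fraction field, and let $\Omega$ be an algebraic closure of $\mathcal F$.

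In (P), let $\mathcal I$ be the set of inner positions, each with weight $w_\alpha=1$. In (S) and (A), let $\mathcal I$ consist of the inner positions with $k\le l$, with weight $1$ on the diagonal and $2$ off it.

A *competitor* is an $m_1\times m_2$ matrix $\tilde\rho$ over $\Omega$ with $a_n(\tilde\rho)=a_n(\rho)$ for all $n$. In (S) and (A) we also require it to be symmetric.

**Proposition 2.7.** *For every competitor there are a permutation $\pi$ of $\mathcal I$ and constants $c_\alpha\in\mathbb F_p^\times$ such that*
$$\tilde\rho_\alpha=c_\alpha\rho_{\pi\alpha},\qquad w_\alpha H_\alpha(\tilde\rho)=w_{\pi\alpha}H_{\pi\alpha}(\rho)\qquad(\alpha\in\mathcal I).\tag{4}$$
*If $m_1\ge3$, the two end entries of $\tilde\rho$ lie in $\mathcal P$.*

The next step puts the recovered entries in their places.

**Proposition 2.8.** *In model (P), every competitor is $\rho$, $\rho^\circ$, or a transpose of one of these. In models (S) and (A), the same holds for every competitor satisfying*
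$$\sum_k\tilde\lambda_k=\sum_k\lambda_k\quad\text{for some }\lambda_k,\tilde\lambda_k\in\Omega\text{ with }\lambda_k^2=\rho_{kk},\ \tilde\lambda_k^2=\tilde\rho_{kk}.\tag{5}$$

Condition (5) expresses equality of lengths. For real series, both this equality and equality of the numbers of increments follow from an auxiliary estimate. For equal, mutually orthogonal increments, it is the asymptotic count of abelian squares in [19].

**Proposition 2.9.** *Let $\boldsymbol x$ be reduced, with $m\ge1$ increments, length $L=\sum_k|u_k|$, and angle $\theta_k\in(0,\pi)$ between $u_k$ and $u_{k+1}$. As $n\to\infty$,*
$$n!^2\|S_n(\boldsymbol x)\|^2\sim\frac{L^{2n}}{(4\pi n)^{(m-1)/2}}\prod_{k=1}^m\sqrt{\frac L{|u_k|}}\ \prod_{k=1}^{m-1}\cot^2\frac{\theta_k}2.$$

Theorems 2.4 and 2.5 follow by transferring Proposition 2.8 to characteristic zero.

## 3 Consequences and Limitations

**Finitely many levels.** When the size of the grid is bounded, a truncation of the corner series is enough.

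**Corollary 3.1.** *There is a number $N(m_1,m_2)$, independent of $d$, such that Theorem 2.4 needs only the equalities $a_n(\tilde\rho)=a_n(\rho)$ for $n\le N(m_1,m_2)$. In Theorem 2.5, the first $N(m,m)$ norms suffice if $\tilde{\boldsymbol x}$ has at most $m$ increments.*

**Finitely many runs of a solver.** The levels need not be computed separately.

**Corollary 3.2.** *Let $m\ge d\ge2$ and $r=md-\binom d2$. Let $\rho$ be the Gram matrix of the increments of a generic series $\boldsymbol x$ with $m$ increments in $\mathbb R^d$. For almost every $(z_0,\dots,z_r)\in\mathbb R^{r+1}$, the values $K_\rho(z_0),\dots,K_\rho(z_r)$ determine $\boldsymbol x$, up to congruence and reversal, among all series with $m$ increments in $\mathbb R^d$.*

The number $r$ is the dimension of the space of congruence classes. By the constant rank theorem, fewer than $r$ smooth invariants cannot identify a generic series. The count $r+1$ is therefore optimal to within one.

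**Static kernels.** A common preprocessing step maps the data points into the feature space of a static kernel [3, 4]. By the *Gaussian lift* of a series we mean the series of its feature vectors for the kernel $e^{-|a-b|^2}$, interpolated linearly in feature space.

**Corollary 3.3.** *Let $d\ge1$ and $m\ge2$. Almost every series of $m+1$ points in $\mathbb R^d$ is determined, among such series and up to congruence and reversal, by the signature norms of its Gaussian lift.*

**Exceptional series.** Genericity cannot be dropped. Suppose that $\rho=\rho'\oplus\rho''$ is block diagonal. A term of (1) then vanishes unless $I$ and $J$ have equally many entries in the first block. Hence
$$a_n(\rho)=\sum_i\binom ni^2a_i(\rho')a_{n-i}(\rho''),\qquad\text{that is,}\qquad K_\rho=K_{\rho'}K_{\rho''}.$$
Mutually orthogonal pieces of a path can therefore be reordered without changing any norm. For example, the increments $(e_1,2e_2,3e_3)$ and $(2e_2,e_1,3e_3)$ give the same norms, although the middle segments have different lengths.

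**What is not proved.** The argument gives no explicit exceptional polynomial and no bound on $N(m_1,m_2)$. It establishes uniqueness from exact data, without a stability estimate or an efficient reconstruction algorithm.

## 4 Conclusion

For generic data in dimension at least two, the Neumann series at one corner of the Goursat domain determines all the tiles up to symmetry. In particular, the signature norms are a complete invariant of a generic polygonal path under isometries and reversal.

It remains open whether exceptional pairs of reduced series exist in the plane, and whether a number of levels linear in $md$ suffices. We also do not know whether a generic polygon can share its norms with a reduced rectifiable path that is not a polygon.

## A Mathematical Proofs

### A.1 Proof of Lemma 2.2

The number $(\boldsymbol T^n1)(1,1)$ is the integral of $\prod_\nu\varrho(s_\nu,t_\nu)$ over $s_1<\dots<s_n$ and $t_1<\dots<t_n$. So $a_n$ is the integral of $\prod_\nu\varrho(s_{(\nu)},t_{(\nu)})$ over $[0,1]^{2n}$.

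Split this cube into cells indexed by $(I,J)$, according to the grid intervals containing the coordinates. Each cell has volume $(m_1m_2)^{-n}$, and on it the integrand equals $(m_1m_2)^n\prod_\nu\rho_{I_{(\nu)}J_{(\nu)}}$. ∎

### A.2 Proof of Proposition 2.6

Take commuting variables $s_i$ and $t_j$. On polynomials whose monomials have equal degree in $s$ and $t$, define a $\mathbb Z$-linear map $W$ by
$$W(s_{i_1}\cdots s_{i_n}t_{j_1}\cdots t_{j_n})=\prod_\nu\rho_{i_\nu j_\nu}\qquad(i_1\le\dots\le i_n,\ \ j_1\le\dots\le j_n).$$
With $\Sigma=\sum_{i,j}s_it_j$, formula (1) says that $a_n=W(\Sigma^n)$. For every integer $q\ge1$, sorting gives
$$W(s_k^qt_l^q\,s_it_j)=\begin{cases}\rho_{kl}^{\,q}\,\rho_{ij}&\text{if }(i-k)(j-l)\ge0,\\ \rho_{kl}^{\,q-1}\rho_{il}\rho_{kj}&\text{if }(i-k)(j-l)<0.\end{cases}$$
Summing over $i$ and $j$, we obtain
$$W(s_k^qt_l^q\Sigma)=\rho_{kl}^{\,q}a_1+\rho_{kl}^{\,q-1}H_{kl}.\tag{6}$$

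For $q=1$, sum (6) over $k$ and $l$. Each minor occurs in two of the $H_{kl}$, so $a_2=a_1^2+2D$.

For $q=p^e$, we have $\Sigma^{q+1}\equiv\sum_{k,l}s_k^qt_l^q\Sigma$ and $\sum_{k,l}\rho_{kl}^q\equiv a_1^q$ modulo $p$. Summing (6) gives (3). ∎

### A.3 Proof of Proposition 2.7

**Lemma A.1.** *Suppose that finitely many $f_i,g_i\in\Omega$ satisfy $\sum_if_i^{p^e}g_i=0$ for all $e\ge1$. Then $\sum_if_i\otimes g_i=0$ in $\Omega\otimes_{\mathbb F_p}\Omega$.*

*Proof.* The maps $f\mapsto f^{p^e}$ are $\mathbb F_p$-linear, so we may assume that $f_1,\dots,f_r$ are linearly independent over $\mathbb F_p$. Then so are $f_1^p,\dots,f_r^p$.

If the matrix $(f_i^{p^e})_{1\le i,e\le r}$ were singular, a nonzero polynomial $\sum_{e=1}^rb_eZ^{p^{e-1}}$ would vanish at each $f_i^p$. It would then vanish at all $p^r$ elements of their span, although its degree is at most $p^{r-1}$. So the matrix is invertible and every $g_i$ is zero. ∎

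**Lemma A.2.** *In each model, the two end entries and the entries $\rho_\alpha$, $\alpha\in\mathcal I$, are $\mathbb F_p$-linearly independent irreducible polynomials of degree two. Moreover, $\rho_\alpha$ does not divide $H_\alpha(\rho)$ for $\alpha\in\mathcal I$.*

*Proof.* The product of the last coordinates of $u_k$ and $v_l$ occurs in $\rho_{kl}$ and in no other listed entry. This gives independence.

Each entry, after homogenization in model (A), is either a quadratic form of rank at least three or a sum of two squares of variables. The former is irreducible. So is the latter, because $-1$ is not a square in $\mathbb F_p$.

For the last claim, it suffices to find a point over $\overline{\mathbb F}_p$ at which $\rho_{kl}=0$ and $H_{kl}\ne0$.

In (P), choose $(i,j)$ with $(i-k)(j-l)<0$. Set $u_i=v_l=e_1$ and $u_k=v_j=e_2$, and set all other vectors to zero. Then $\rho_{kl}=0$ and $H_{kl}=1$.

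In (S) and (A), set $u_i=e_1$ for $i\notin\{k,l\}$.

- If $k<l$, take $u_k=e_1+e_2$ and $u_l=e_1-e_2$. Then $H_{kl}=(k-1)(m-l)+l(m-k+1)$.
- If $1<k=l<m$, take $u_k=e_1+\sqrt{-1}\,e_2$. Then $H_{kk}=2(k-1)(m-k)$.

In both cases $\rho_{kl}=0$, and $H_{kl}$ is a positive integer less than $p$. ∎

*Proof of Proposition 2.7.* For $\alpha\in\mathcal I$, put $h_\alpha=w_\alpha H_\alpha(\rho)/\rho_\alpha$. Define $\tilde h_\alpha$ in the same way from $\tilde\rho$, with $\tilde h_\alpha=0$ if $\tilde\rho_\alpha=0$.

Symmetric matrices satisfy $H_{kl}=H_{lk}$. So in every model, (3) gives $\sum_\alpha\rho_\alpha^qh_\alpha=\sum_\alpha\tilde\rho_\alpha^q\tilde h_\alpha$ for all $q=p^e$ with $e\ge1$. By Lemma A.1,
$$\sum_{\alpha\in\mathcal I}\rho_\alpha\otimes h_\alpha=\sum_{\alpha\in\mathcal I}\tilde\rho_\alpha\otimes\tilde h_\alpha.\tag{7}$$

By Lemma A.2, $h_\beta$ has a pole along $\rho_\beta=0$ and no other $h_\alpha$ does. The $h_\alpha$ are therefore $\mathbb F_p$-linearly independent, as are the $\rho_\alpha$. Applying linear functionals to either factor of (7) shows that
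$$\operatorname{span}(\rho_\alpha)\subseteq\operatorname{span}(\tilde\rho_\alpha),\qquad\operatorname{span}(h_\alpha)\subseteq\operatorname{span}(\tilde h_\alpha).$$
All four families have $|\mathcal I|$ members. Hence $(\tilde\rho_\alpha)$ is a basis of $\operatorname{span}(\rho_\alpha)$, and $(\tilde h_\alpha)$ is a basis of $\operatorname{span}(h_\alpha)$. In particular, each inner entry of $\tilde\rho$ is a nonzero polynomial of degree at most two.

Let $\tilde A=\tilde\rho_{11}$ and $\tilde B=\tilde\rho_{m_1m_2}$. Equality of the coefficients $a_1$ gives $\tilde A+\tilde B\in\mathcal P$, and Proposition 2.6 gives $D(\tilde\rho)=D(\rho)$. Now $D(\tilde\rho)$ is $\tilde A\tilde B$ plus an affine function of $\tilde A,\tilde B$ with coefficients in $\mathcal P$. Eliminating $\tilde B$ gives a monic quadratic equation for $\tilde A$ over $\mathcal P$. Thus all entries of $\tilde\rho$ are integral over $\mathcal P$.

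It follows that $\tilde\rho_\alpha\tilde h_\alpha=w_\alpha H_\alpha(\tilde\rho)$ is integral over $\mathcal P$. It also lies in $\mathcal F$. Since $\mathcal P$ is integrally closed,
$$\tilde\rho_\alpha\tilde h_\alpha\in\mathcal P.\tag{8}$$

Write $\tilde h_\alpha=\sum_\beta b_{\alpha\beta}h_\beta$ with $b_{\alpha\beta}\in\mathbb F_p$. If $b_{\alpha\beta}\ne0$, then $\tilde h_\alpha$ has a pole along $\rho_\beta=0$. By (8), $\rho_\beta$ divides $\tilde\rho_\alpha$, and by degree $\tilde\rho_\alpha=c_\alpha\rho_\beta$ with $c_\alpha\in\mathbb F_p^\times$.

Each $\alpha$ therefore has exactly one such $\beta$, which we call $\pi\alpha$. The map $\pi$ is injective because the $\tilde\rho_\alpha$ are independent. Substituting in (7) gives $c_\alpha b_{\alpha,\pi\alpha}=1$, which proves (4).

Finally, let $m_1\ge3$. The definition of $H_{21}$ gives
$$\tilde A\sum_{j>1}\tilde\rho_{2j}=H_{21}(\tilde\rho)+\tilde\rho_{21}\sum_{j>1}\tilde\rho_{1j}.\tag{9}$$
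The right side lies in $\mathcal P$. The sum on the left consists of independent inner entries, so it is a nonzero element of $\mathcal P$. Hence $\tilde A\in\mathcal F$. By integrality $\tilde A\in\mathcal P$, and then $\tilde B\in\mathcal P$. ∎

### A.4 Proof of Proposition 2.8

We use that $D(\tilde\rho)=D(\rho)$. For a matrix $M$ of independent variables,
$$\text{the coefficient of }M_{ij}M_{kl}\text{ in }D(M)\text{ is }\operatorname{sgn}(k-i)\operatorname{sgn}(l-j).\tag{10}$$

**The $2\times2$ case, in every model.** Here $\det\rho=H_{12}(\rho)\ne0$ and $p>3$. By (2), $\tilde\rho$ and $\rho$ have the same determinant, the same trace and the same sum of off-diagonal entries. Together with (4), the last equality gives $c_\alpha=1$. So the off-diagonal entries agree up to order.

The diagonal entries then have the same sum and product, so they also agree up to order. The resulting matrices are $\rho$, $\rho^\circ$ and their transposes.

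**Models (S) and (A), with $m\ge3$.** All entries of $\tilde\rho$ lie in $\mathcal F$ by Proposition 2.7.

*Step 1: the diagonal.* Square roots of elements from distinct classes of $\mathcal F^\times/(\mathcal F^\times)^2$ are linearly independent over $\mathcal F$, since the Galois group acts on them by distinct characters. By Lemma A.2, the $\rho_{kk}$ lie in $m$ distinct classes.

Group the nonzero terms of (5) by class. Each $\lambda_k$ must equal the sum of those $\tilde\lambda_j$ for which $\tilde\rho_{jj}$ is in the class of $\rho_{kk}$. This gives $m$ disjoint nonempty sets of indices $j\in[m]$, so each is a singleton. Hence there is a permutation $\sigma$ of $[m]$ with
$$\tilde\rho_{\sigma k,\sigma k}=\rho_{kk}.$$
By (4) and linear independence, $\sigma$ preserves $\{1,m\}$ and $\pi$ preserves the set of inner diagonal positions. So $\pi$ also permutes the off-diagonal positions. Equality of the coefficients $a_1$ now gives $c_\alpha=1$ for all $\alpha$.

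*Step 2: the other entries.* Fix $i<j$, and let $k<l$ be the position with $\tilde\rho_{kl}=\rho_{ij}$. Write $\xi_i$ for the last coordinate of $u_i$. Among products of two entries of $\rho$, only $\rho_{ii}\rho_{ij}$ contains the monomial $\xi_i^3\xi_j$. By (10), its coefficient is $0$ in $D(\rho)$, while in $D(\tilde\rho)$ it is
$$2\operatorname{sgn}(k-\sigma i)\operatorname{sgn}(l-\sigma i).$$
Therefore $\sigma i\in\{k,l\}$, and likewise $\sigma j\in\{k,l\}$. So $\tilde\rho_{\sigma i,\sigma j}=\rho_{ij}$ for all $i,j$. In other words, $\tilde\rho$ is the Gram matrix of the same increments in a different order.

*Step 3: the order.* Specialize to $u_k=e_1+\xi_ke_d$. The minor with rows $i<k$ and columns $j<l$ becomes $(\xi_k-\xi_i)(\xi_l-\xi_j)$. The equality $D(\tilde\rho)=D(\rho)$ therefore reads
$$\Big(\sum_k(2\sigma(k)-m-1)\xi_k\Big)^2=\Big(\sum_k(2k-m-1)\xi_k\Big)^2.$$
The two linear forms agree up to sign. Since $p>2m$, either $\sigma(k)=k$ for all $k$, or $\sigma(k)=m+1-k$ for all $k$.

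**Model (P), other than $2\times2$.** Transposing both matrices if necessary, assume $m_1\ge3$.

*Step 1: $\tilde\rho$ is linear in $\rho$.* By (4) and (9), the polynomial $\tilde A$ is the quotient of a quadratic form in the entries of $\rho$ by a nonzero linear form in them. It is therefore bihomogeneous of degree $(1,1)$ in $(u,v)$. It is also invariant under simultaneous signed permutations of the $d$ coordinates.

Sign changes exclude monomials that mix two coordinates, and permutations equate the remaining coefficients. So $\tilde A$ is a linear combination of the $\langle u_k,v_l\rangle$. By equality of the coefficients $a_1$, so is $\tilde B$.

Thus $\tilde\rho=\Phi(\rho)$ for a linear endomorphism $\Phi$ of $\mathbb F_p^{m_1\times m_2}$, with $\Phi(M)_\alpha=c_\alpha M_{\pi\alpha}$ at inner positions. By specialization, the identities
$$a_1\circ\Phi=a_1,\qquad D\circ\Phi=D,\qquad H_\alpha\circ\Phi=H_{\pi\alpha}\tag{11}$$
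hold at all matrices of rank at most two. These include the matrix units $E_\beta$ and all sums $E_\beta+E_{\beta'}$. Since the forms in (11) have degree at most two, the identities hold as polynomials.

*Step 2: the end entries.* Put $E=E_{11}$ and $E'=E_{m_1m_2}$. The map $\Phi$ sends the plane $\{AE+BE'\}$ into itself. On this plane $a_1=A+B$ and $D=AB$, so $\Phi$ either fixes or exchanges $E$ and $E'$. Replacing $\tilde\rho$ by the competitor $\tilde\rho^\circ$ if necessary, assume that it fixes them.

Composition with $\Phi$ then commutes with differentiation in the directions $E$ and $E'$. The monomial $M_{11}M_{m_1m_2}$ occurs only in $H_{1,m_2}$ and $H_{m_1,1}$, so composition with $\Phi$ permutes these two forms. Differentiating them in the directions $E'$ and $E$ shows that it preserves each of the unordered pairs
$$\Big\{\sum_{j<m_2}M_{1j},\ \sum_{i<m_1}M_{i1}\Big\},\qquad\Big\{\sum_{i>1}M_{im_2},\ \sum_{j>1}M_{m_1j}\Big\}.$$
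No variable occurs in both pairs.

*Step 3: $\Phi$ permutes the entries.* For inner $\alpha$, write
$$\Phi E_{\pi\alpha}=c_\alpha E_\alpha+\mu E+\mu'E'.$$
By (11), $c_\alpha+\mu+\mu'=1$.

At $E_{\pi\alpha}$, the first pair takes the values $\{0,0\}$ or $\{0,1\}$. At $\Phi E_{\pi\alpha}$, it takes the values $\{\mu,\mu+c_\alpha\}$ if $M_\alpha$ occurs in it, and $\{\mu,\mu\}$ otherwise. So $\mu\ne0$ forces $M_\alpha$ to occur in the first pair, with $\mu=1$ and $c_\alpha=-1$. In that case $\mu'=1$, and the same argument forces $M_\alpha$ to occur in the second pair. This is impossible.

Hence $\mu=0$. Symmetrically $\mu'=0$, and so $c_\alpha=1$.

*Step 4: the permutation.* Now $\Phi$ is a permutation of the positions that fixes both ends and preserves the sign in (10). This sign vanishes exactly when two positions share a row or a column. The rows and columns are the maximal sets on which it vanishes identically, so they are permuted. Two distinct such sets are disjoint exactly when both are rows or both are columns.

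Thus $\Phi$ either preserves the two families or, when $m_1=m_2$, exchanges them. In the second case, replace $\tilde\rho$ by its transpose. The permutation then has the form $(k,l)\mapsto(\sigma k,\tau l)$, where $\sigma$ fixes $1,m_1$ and $\tau$ fixes $1,m_2$. Taking $j=1$ and $l=m_2$ in (10) shows that $\sigma$ is increasing. Likewise $\tau$ is increasing, so $\Phi$ is the identity. ∎

### A.5 Proof of Proposition 2.9

The case $m=1$ is immediate, so let $m\ge2$. Put $g_{kl}=\langle u_k,u_l\rangle/(|u_k||u_l|)\in[-1,1]$. Let $I_1,\dots,I_n,J_1,\dots,J_n$ be independent, each equal to $k$ with probability $|u_k|/L$. By (1),
$$a_n=L^{2n}\,\mathbb E\prod_\nu g_{I_{(\nu)}J_{(\nu)}}.$$

For $k<m$, let $R_k=\#\{\nu:I_\nu\le k\}$, $C_k=\#\{\nu:J_\nu\le k\}$ and $Z_k=R_k-C_k$. Exactly one of $I_{(\nu)},J_{(\nu)}$ is at most $k$ if and only if
$$\min(R_k,C_k)<\nu\le\max(R_k,C_k).$$
By Hoeffding's inequality, these $m-1$ ranges of $\nu$ are disjoint outside an event of probability $O(e^{-cn})$, for some $c>0$. When they are disjoint, exactly $|Z_k|$ of the pairs $\{I_{(\nu)},J_{(\nu)}\}$ equal $\{k,k+1\}$, and all remaining pairs have equal entries. Consequently, with $0^0=1$,
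$$L^{-2n}a_n=\sum_{\zeta\in\mathbb Z^{m-1}}\mathbb P(Z=\zeta)\prod_k(\cos\theta_k)^{|\zeta_k|}+O(e^{-cn}).$$

The vector $Z$ is a sum of $n$ independent, identically distributed, bounded symmetric steps. Each step takes the values $0$ and $\pm e_k$ with positive probability. With $F_k=\sum_{i\le k}|u_i|/L$, the step covariance is
$$\Gamma_{kl}=2F_{\min(k,l)}(1-F_{\max(k,l)}),\qquad\det\Gamma=2^{m-1}\prod_{k=1}^m\frac{|u_k|}L.$$
By the local central limit theorem [20, Chapter 2], $n^{(m-1)/2}\mathbb P(Z=\zeta)$ is bounded uniformly in $n$ and $\zeta$. For each fixed $\zeta$, it tends to $(2\pi)^{-(m-1)/2}(\det\Gamma)^{-1/2}$.

Since $|\cos\theta_k|<1$, dominated convergence applies. The identity $\sum_{j\in\mathbb Z}(\cos\theta)^{|j|}=\cot^2(\theta/2)$ completes the proof. ∎

### A.6 Proof of Theorems 2.4 and 2.5

We use the following fact [21, Proposition 5.23]. If $R_0\subseteq R$ are domains and $R$ is finitely generated as an $R_0$-algebra, then there is a nonzero $f\in R_0$ with this property: every homomorphism from $R_0$ to an algebraically closed field that does not annihilate $f$ extends to $R$.

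Fix one of the three models, now over $\mathbb Z[X]$. Adjoin the entries of an unknown matrix $\tilde\rho$, and impose the relations $a_n(\tilde\rho)=a_n(\rho)$ for all $n$. In (S) and (A), take $\tilde\rho$ symmetric, and also adjoin elements $\lambda_k,\tilde\lambda_k$ subject to the relations in (5). Call the resulting finitely generated algebra $R$.

Let $\rho^{(1)},\dots,\rho^{(s)}$ be the matrices allowed by Proposition 2.8. For a tuple of positions $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_s)$, put
$$\delta_{\boldsymbol\alpha}=\prod_{i=1}^s\big(\tilde\rho_{\alpha_i}-\rho^{(i)}_{\alpha_i}\big),\qquad R_{\boldsymbol\alpha}=R[1/\delta_{\boldsymbol\alpha}].$$

We claim that $\mathbb Z[X]\to R_{\boldsymbol\alpha}$ is not injective. If it were, $R_{\boldsymbol\alpha}$ would have a prime ideal disjoint from $\mathbb Z[X]\setminus\{0\}$. The quotient by this ideal would be a finitely generated domain containing $\mathbb Z[X]$. Take the element $f$ given by the fact above, and choose a prime $p\equiv3\pmod4$ with $p>2m_1m_2$ and $f\not\equiv0\pmod p$.

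The reduction $\mathbb Z[X]\to\mathbb F_p[X]\subset\Omega$ then extends to $R_{\boldsymbol\alpha}$. The image of $\tilde\rho$ is a competitor, and it satisfies (5) in models (S) and (A). It differs from every $\rho^{(i)}$ because $\delta_{\boldsymbol\alpha}$ is invertible. This contradicts Proposition 2.8 and proves the claim.

Choose a nonzero $P_{\boldsymbol\alpha}\in\mathbb Z[X]$ in the kernel, and let $P$ be the product of these finitely many polynomials. A real solution of the relations with $\tilde\rho\notin\{\rho^{(1)},\dots,\rho^{(s)}\}$ defines a homomorphism $R_{\boldsymbol\alpha}\to\mathbb R$ for some $\boldsymbol\alpha$. So it must satisfy $P(X)=0$. In model (P), this proves Theorem 2.4.

For Theorem 2.5, use model (S) or (A). Multiply $P$ by the Gram determinants of all pairs of consecutive increments, which are nonzero polynomials. Then $P(\boldsymbol x)\ne0$ also ensures that $\boldsymbol x$ is reduced.

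Suppose that a reduced series $\tilde{\boldsymbol x}$ has the same norms as $\boldsymbol x$. By Proposition 2.9, it is nonconstant and has the same length and the same number of increments. The relations of $R$ therefore hold for its Gram matrix $\tilde\rho$, with $\lambda_k=|u_k|$ and $\tilde\lambda_k=|\tilde u_k|$. Hence $\tilde\rho\in\{\rho,\rho^\circ\}$. The Gram matrix of the increments determines all distances between the points, and $\rho^\circ$ is the Gram matrix of the reversed series. ∎

### A.7 Proof of the Corollaries

*Corollary 3.1.* By Hilbert's basis theorem, finitely many of the polynomials $a_n(M)-a_n(\tilde M)$ generate the ideal that all of them generate in $\mathbb Q[M,\tilde M]$. Let $N(m_1,m_2)$ be the largest index used. Equality up to this index implies equality for all $n$. A shorter series can be padded with zero increments. ∎

For the other two corollaries, note that in Theorem 2.5 a series $\tilde{\boldsymbol x}$ with exactly $m$ increments need not be assumed reduced. If it has the same norms as $\boldsymbol x$, its reduction has $m$ increments, so it was already reduced.

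*Corollary 3.2.* After an orthogonal transformation, the $m\times d$ matrix of increments of any series is lower triangular. Let $\vartheta\in\mathbb R^r$ list its free entries, and let $\rho(\vartheta)$ be the corresponding Gram matrix. The function
$$F(\vartheta,z)=K_{\rho(\vartheta)}(z)-K_\rho(z)$$
is real analytic.

Suppose that $\vartheta$ is congruent neither to $\boldsymbol x$ nor to its reversal. By Theorem 2.5, $F(\vartheta,\cdot)$ is not identically zero. So whenever $F(\vartheta,z)=0$, the point $(\vartheta,z)$ lies in one of the sets
$$\{\partial_z^jF=0,\ \partial_z^{j+1}F\ne0\},\qquad j\ge0.$$
By the implicit function theorem, these sets are covered by the graphs of countably many smooth functions $\phi_i$, each defined on an open subset of $\mathbb R^r$.

Every tuple of scales that fails to identify $\boldsymbol x$ therefore has the form $(\phi_{i_0}(\vartheta),\dots,\phi_{i_r}(\vartheta))$. Such tuples lie in countably many smooth images of open subsets of $\mathbb R^r$, and so form a null set in $\mathbb R^{r+1}$. ∎

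*Corollary 3.3.* Take the polynomial $P$ of Theorem 2.5 for $m$ increments in $\mathbb R^m$, and average $P^2$ over $O(m)$. By the first fundamental theorem for the orthogonal group, the result is a nonzero polynomial $Q$ in the Gram matrix. If $\rho$ is positive semidefinite and $Q(\rho)\ne0$, then some series with Gram matrix $\rho$ has $P\ne0$. The conclusion of Theorem 2.5 therefore holds for every series with that Gram matrix.

Put $\kappa_{ij}=e^{-|\boldsymbol x_i-\boldsymbol x_j|^2}$. The lifted points have squared distances $2-2\kappa_{ij}$. So the Gram matrix $\rho$ of their increments is the image of $(\kappa_{ij})_{i<j}$ under an affine bijection onto the symmetric $m\times m$ matrices.

Distinct monomials in the $\kappa_{ij}$ are exponentials of distinct quadratic forms in $\boldsymbol x$. Any finitely many of them are linearly independent, as one sees by restricting to a line through the origin on which the forms differ. Hence $Q(\rho)$ is a nonzero real analytic function of $\boldsymbol x$, and it vanishes only on a null set.

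Outside this set, the norms determine the $\kappa_{ij}$ up to reversal. They therefore determine all distances $|\boldsymbol x_i-\boldsymbol x_j|$ up to reversal. ∎
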